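# The Monte Carlo Objective Is Near-Optimal for Every Integrand

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature optimization maximizes the expectation of a black-box integrand. When the distribution is known only through $n$ samples, the Monte Carlo objective can have spurious maximizers, and robust objectives have been proposed to replace it. We bound what any replacement can gain.

For every integrand that is Lipschitz in a $d$-dimensional decision, the worst-case regret of the Monte Carlo maximizer is at most a universal constant times the minimax regret **of that integrand**, plus $O(d/n)$. No convexity is assumed, and the competitor may know the integrand everywhere. The comparison also holds locally around each distribution. No method that evaluates the integrand only on the sample can remove the term $d/n$. For guarantees that improve when a good decision has low variance, we prove a corresponding optimality result for the $\chi^2$-robust objective. As a corollary, empirical risk minimization in stochastic convex optimization has sample complexity $\Theta(d/\varepsilon+1/\varepsilon^2)$, with no logarithmic factor.

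## 1 Introduction

Many decisions must perform well on average over a context whose distribution has only been sampled. Tuning hyperparameters on a validation set is one example. The problem is
$$\max_{x\in\mathcal X}\ g(x):=\mathbb E_{P_0}[f(x,w)], \tag{1}$$
where $P_0$ is observed through i.i.d. contexts $S_n=(w_1,\dots,w_n)$ with empirical distribution $\hat P_n$. Standard Bayesian quadrature optimization (BQO) maximizes the Monte Carlo (MC) objective
$$g_{mc}(x)=\mathbb E_{\hat P_n}[f(x,w)]. \tag{2}$$

Nguyen et al. [2020] observe that (2) can have a spurious maximizer. Their algorithm, DRBQO, instead maximizes
$$g_\rho(x)=\min_{Q\in\mathcal P_{n,\rho}}\mathbb E_Q[f(x,w)],\qquad \mathcal P_{n,\rho}=\Big\{Q:\tfrac12\int\big(\tfrac{dQ}{d\hat P_n}-1\big)^2d\hat P_n\le\rho\Big\}. \tag{3}$$
They also treat knowing $P_0$ only through $S_n$ as equivalent to evaluating $f$ only on $\mathcal X\times S_n$. Their analysis concerns how fast (3) can be solved. It leaves open the question behind (3): **for the integrand at hand, can any method solve (1) substantially better than maximizing (2)?**

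Uniform convergence does not answer this. For a Lipschitz integrand in dimension $d$, it bounds the MC regret by $O(\sqrt{d/n})$, which is optimal for the hardest integrand. A given integrand can be far easier, and a method designed for it might exploit structure that (2) ignores.

We show that MC inherits the guarantee of every such method, up to a constant factor and a remainder that is the square of the uniform convergence rate. Our contributions are:

- Bounding the MC regret by the expected drop in the empirical optimal value when the sample is doubled (Section 4);
- Showing that the same quantity bounds the regret of every method from below, which determines the minimax regret of every integrand up to the remainder (Section 5, Theorems 1 and 2);
- Showing that the remainder is the price of evaluating only on the sample, and that (3) is near-optimal for variance-adaptive guarantees (Section 5, Theorems 3 and 4);
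- Applying the results to concave, kernel and discontinuous integrands (Section 6).

## 2 Related Work

BQO [Swersky et al., 2013; Toscano-Palmerin and Frazier, 2018] and its robust variants [Nguyen et al., 2020; Kirschner et al., 2020] study how many evaluations a given objective requires. We study which objective should be optimized. The error of the optimizer enters our bounds additively.

Maximizing (2) is also called sample average approximation or empirical risk minimization. Its optimality for a given problem has mostly been studied asymptotically. Duchi and Ruan [2021] develop local minimax theory for regular problems. Lam [2021] shows that, under regularity conditions, regularized and robust solutions cannot improve on it to first order. Gotoh et al. [2021] obtain higher-order improvements, and Yang and Yuan [2026] compare plug-in and local minimax risks for linear objectives. Our comparison holds at every sample size and needs no regularity at the optimum.

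The closest result is that of Carmon et al. [2024]. They prove that $O(d\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2)$ samples suffice for empirical risk minimization with convex Lipschitz losses. Feldman [2016] gave the lower bound $\Omega(d/\varepsilon+1/\varepsilon^2)$. We show that the form "minimax rate plus $d/n$" does not depend on convexity, and we remove the logarithm.

Variance-adaptive upper bounds are due to Maurer and Pontil [2009] and, for (3), to Duchi and Namkoong [2019]. Van Parys et al. [2021] prove that a robust objective is optimal for a different criterion, asymptotic out-of-sample disappointment.

Our proofs use several known ideas:

- The bias of the empirical optimal value is classical [Mak et al., 1999], and its relation to regret underlies the slope heuristic [Birgé and Massart, 2007].
- Shalev-Shwartz et al. [2010] bound this bias by running a learner on an empirical distribution.
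- Comparing maxima through a soft maximum is standard [Chatterjee, 2005; Chernozhukov et al., 2014].
- Nested soft maxima appear in McFadden [1978], multiscale exponential weights in Cesa-Bianchi and Lugosi [1999], and multiplicative stability of Hessians in Bach [2010].

The main new tool is Lemma 1. It compares the suprema of two non-Gaussian sums with error of order $d/n$, provided their covariances are ordered with a constant factor to spare.

## 3 Problem Setup

**Model.** Let $\mathcal X$ be a separable metric space. Let $f:\mathcal X\times\Omega\to\mathbb R$ be bounded, measurable in $w$ and continuous in $x$. Continuity is no restriction when $\mathcal X$ is countable and discrete. For a distribution $P$ on $\Omega$, write
$$g_P(x)=\mathbb E_P[f(x,w)],\qquad V(P)=\sup_x g_P(x),\qquad \Delta_P(x)=V(P)-g_P(x).$$
Throughout, $n\ge2$, $M=\lfloor n/2\rfloor$, and $C$ is a universal constant that may change from line to line.

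**Optimization goal.** A *policy* $\pi$ is a measurable, possibly randomized map from $n$ contexts to a decision $\hat x\in\mathcal X$. Its regret is
$$\mathrm{Regret}_n(\pi,P)=\mathbb E[\Delta_P(\hat x)],$$
where the contexts are i.i.d. from $P$. A policy may depend on all of $f$, so every algorithm that makes noisy evaluations, on or off the sample, is a policy. A method is *sample-only* if it sees only $S_n$ and the values of $f$ on $\mathcal X\times S_n$.

**Size of the decision set.** Define the pseudometric
$$\delta(x,x')=\sup_{w,w'}\big|[f(x,w)-f(x',w)]-[f(x,w')-f(x',w')]\big|.$$
Let $D$ be the $\delta$-diameter of $\mathcal X$, and let $N(t)$ be the least number of sets of $\delta$-diameter at most $t$ that cover $\mathcal X$. Our remainder is
$$\Gamma_n=\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{I(\varepsilon)^2}{n}\Big\},\qquad I(\varepsilon)=\int_\varepsilon^\infty\sqrt{\frac{\log N(t)}{t}}\,dt. \tag{4}$$
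Direct integration gives the following bounds. The second row uses $D\le4L$ and the volume bound $N(t)\le(12L/t)^{d/a}$ for $t\le 4L$.

| Assumption | Bound on $\Gamma_n$ |
|---|---|
| $\mathcal X$ has $K$ elements | $4D\log K/n$ |
| $\mathcal X$ lies in the unit ball of a $d$-dimensional norm, and each $f(\cdot,w)$ is Hölder with exponent $a\le1$ and constant $L$ | $CLd/(an)$ |
| $\log N(t)=O(t^{-p})$ with $p>1$ | $O(n^{-1/p})$ |

## 4 Algorithmic Approach

The decision rule is the ordinary one. We add a diagnostic that does not affect the decision. Let $\hat P_M$ be the empirical distribution of $w_1,\dots,w_M$.

> **Algorithm 1: MC optimization with a half-sample check**
>
> **Input:** the contexts $S_n$ and any optimizer, such as a BQO method.
>
> 1. Find an approximate maximizer $\hat x$ of $g_{mc}$.
> 2. Optionally, compute $\hat H=V(\hat P_M)-V(\hat P_n)$.
>
> **Output:** $\hat x$ and $\hat H$.

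Call this policy $\pi^{MC}$. Define the *optimization error* and the *half-sample gap* by
$$\xi(x)=V(\hat P_n)-g_{mc}(x),\qquad H_n(P_0)=\mathbb E\big[V(\hat P_M)-V(\hat P_n)\big].$$
Thus $\xi(\hat x)$ is the simple regret of the optimizer on (2), and $\hat H$ is an unbiased estimate of $H_n(P_0)$.

**Proposition 1.** *For every $f$ and $P_0$,*
$$\mathrm{Regret}_n(\pi^{MC},P_0)\le 3.1\,H_n(P_0)+4.2\,\mathbb E\xi(\hat x)+C\,\Gamma_n .$$
*Moreover, with probability at least $1-\tau$, every $x\in\mathcal X$ satisfies*
$$\Delta_{P_0}(x)\le 3.1\,H_n(P_0)+4.2\,\xi(x)+C\,\Gamma_n+3D\sqrt{\log(1/\tau)/n}.$$

The idea is that a spurious maximizer owes its rank to sampling noise, so amplifying the noise raises the empirical optimal value in proportion to its regret. Halving the sample acts like such an amplification, up to $\Gamma_n$. The proof is in Appendix A.

## 5 Theoretical Analysis

A policy that guesses $P_0$ correctly has no regret at $P_0$. Any comparison must therefore test the competitor on more than one distribution. We use a global and a local benchmark.

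**Definition 1 (Minimax regret).** The minimax regret of the integrand $f$ is
$$R_n^*(f)=\inf_\pi\sup_P\ \mathrm{Regret}_n(\pi,P).$$

**Definition 2 (Bayesian regret around $P_0$).** Let $Q$ be the empirical distribution of $M$ i.i.d. draws from $P_0$. Then
$$\mathrm{BayesRegret}_n(\pi,P_0)=\mathbb E\big[\mathrm{Regret}_n(\pi,Q)\big].$$

Here $Q$ plays the role of the true distribution. The policy receives $n$ draws from $Q$, and it may know both $f$ and $P_0$.

**Theorem 1.** *For every $f$, every $P_0$ and every policy $\pi$,*
$$H_n(P_0)\le 50\,\mathrm{BayesRegret}_n(\pi,P_0)+C\,\Gamma_n, \tag{5}$$
$$\mathrm{Regret}_n(\pi^{MC},P_0)\le155\,\mathrm{BayesRegret}_n(\pi,P_0)+4.2\,\mathbb E\xi(\hat x)+C\,\Gamma_n. \tag{6}$$
*In particular, with exact maximization and any tie-breaking,*
$$\sup_P\ \mathrm{Regret}_n(\pi^{MC},P)\le155\,R_n^*(f)+C\,\Gamma_n. \tag{7}$$

The lower bound (5) holds because a constant fraction of the atoms of $Q$ is never drawn. A policy therefore captures at most a fixed fraction of the advantage that the best decision under $Q$ gains from resampling. The proof is in Appendix A.

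Proposition 1 and (5) also identify the minimax regret of every integrand:
$$\tfrac1{50}\sup_PH_n(P)-C\,\Gamma_n\ \le\ R_n^*(f)\ \le\ 3.1\sup_PH_n(P)+C\,\Gamma_n .$$

A robust method can beat MC by a large factor at a particular $P_0$, as in the examples of Duchi and Namkoong [2019]. By (6), up to the remainder, such a gain does not survive resampling $P_0$.

When $g$ is curved at its maximum, the regret may itself be of order $d/n$. In that case the remainder shrinks too.

**Theorem 2.** *Let $\mathcal X$ lie in the unit ball of a $d$-dimensional norm, and let each $f(\cdot,w)$ be $L$-Lipschitz. Suppose that $\Delta_{P_0}(x)\ge\lambda\|x-x^*\|^2$ for all $x$, where $x^*\in\mathcal X$ and $\lambda>0$. Then Proposition 1, (5) and (6) hold with $\Gamma_n$ replaced by*
$$\frac{L^2(d+\log^2n)^2}{\lambda n^2}+\frac L{n^2}.$$

The proof is in Appendix B.1. In general, the remainder $d/n$ is unavoidable for sample-only methods, including DRBQO.

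**Theorem 3.** *For all $d$ and $n$ there are pairs $(f_j,P_j)$, $1\le j\le 2^d$, with each $f_j(\cdot,w)$ 1-Lipschitz on the Euclidean unit ball of $\mathbb R^d$, such that:*

1. *$R_n^*(f_j)=0$ for every $j$;*
2. *every sample-only method has regret at least $\frac1{50}\min\{1,d/n\}$ on some pair.*

The proof is in Appendix B.2. For Lipschitz integrands, the equivalence used by Nguyen et al. is therefore correct up to a constant factor and an additive term of order $d/n$, and this order is sharp.

We now turn to what (3) is designed to provide: a better guarantee against decisions of low variance. Let $\sigma_P(x)$ be the standard deviation of $f(x,w)$ under $P$. The usual bounds of this kind are unaffected by adding a known reward $m(x)$ to the objective, and we ask the same of the competitor.

**Definition 3 (Variance adaptivity).** Let $\mathcal X$ be finite and $\rho,\alpha\ge0$. A family of policies $(\pi_m)$, indexed by $m:\mathcal X\to\mathbb R$, is *$(\rho,\alpha)$-adaptive* if for all $P$ and $m$ the output of $\pi_m$ satisfies
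$$\mathbb E\big[(g_P+m)(\hat x)\big]\ge\max_x\big[g_P(x)+m(x)-\sqrt{2\rho}\,\sigma_P(x)\big]-\alpha .$$

**Theorem 4.** *Let $|\mathcal X|=K\ge2$ and $0\le f\le1$. Suppose some family of policies is $(\rho,\alpha)$-adaptive, and put $\rho'=6\cdot10^4\rho$. Then maximizing $g_{\rho'}+m$ is $(\rho',\alpha')$-adaptive with $\alpha'=C(\alpha+\rho+\log K/n)$.*

The proof is in Appendix B.3. Known bounds give adaptivity at a radius of order $\log(nK)/n$. Theorem 4 says that whenever the integrand lets some method achieve a smaller radius, the $\chi^2$ ball achieves it too, up to a constant factor and the stated remainder.

## 6 Applications

Theorem 1 turns a guarantee for any algorithm into a guarantee for MC.

**Concave integrands.**

**Corollary 1.** *Let $\mathcal X$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$, and let each $f(\cdot,w)$ be concave and $L$-Lipschitz. With probability at least $1-\tau$, every maximizer $x$ of $g_{mc}$ satisfies*
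$$\Delta_{P_0}(x)\le CL\Big(\frac dn+\sqrt{\frac{\log(2/\tau)}n}\Big).$$

*Proof.* Projected stochastic gradient ascent gives $R_n^*(f)\le CL/\sqrt n$ [Nemirovski et al., 2009]. Also $\Gamma_n\le CLd/n$ and $D\le4L$. Apply (5) and Proposition 1. ∎

For $L=1$ and fixed $\tau$, this shows that $O(d/\varepsilon+1/\varepsilon^2)$ samples suffice, matching the lower bound of Feldman [2016].

**Kernel integrands.** In the model of Nguyen et al., $\|f\|_k\le B$ for a squared exponential or Matérn kernel $k$. Then
$$|f(x,w)-f(x',w)|\le B\sqrt{2-2k(x,w;x',w)},$$
which is a Hölder condition in $x$. For $\mathcal X$ in the unit ball, (7) holds with remainder $C_kBd/n$, where $C_k$ depends only on the smoothness and the smallest length scale. Uniform convergence gives $O(B/\sqrt n)$ here. Our leading term is instead the minimax regret of the given $f$.

**Discontinuous integrands.** Classification losses can have infinite $N(t)$, but the result extends to them.

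**Corollary 2.** *Let $\mathcal X$ be countable, let $0\le f\le1$, and let $\{f(x,\cdot):x\in\mathcal X\}$ have pseudo-dimension at most $d$, with $d\ge1$. Then (7) holds with $\Gamma_n$ replaced by $d\log n/n$.*

*Proof.* Let $P'$ be the empirical distribution of $n^3$ draws from $P$. Replace $\Omega$ by the support of $P'$. The covering bound for pseudo-dimension [Anthony and Bartlett, 1999, Theorem 12.2] gives $\log N(1/n)\le Cd\log n$. So (6) bounds $\mathrm{Regret}_n(\pi^{MC},P')$ by $155R_n^*(f)+Cd\log n/n$.

A sample of size $n$ from $P'$ uses distinct draws except with probability at most $1/n$. Conditionally on that event, it is i.i.d. from $P$. Hence
$$\mathrm{Regret}_n(\pi^{MC},P)\le\mathbb E\,\mathrm{Regret}_n(\pi^{MC},P')+2\,\mathbb E\sup_x|g_P-g_{P'}|+1/n .$$
The middle term is at most $C\sqrt{d/n^3}$ by uniform convergence. ∎

## 7 Discussion

For every integrand, the MC objective is minimax optimal up to a constant factor and a remainder of order $d/n$. Up to the same terms, the difficulty of the problem is its half-sample gap. The $\chi^2$-robust objective serves a different purpose, favoring decisions of low variance, and it is near-optimal for that purpose.

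The results have limits. The constants are large and have not been optimized, so they do not exclude useful gains at small $n$. Integrands are bounded, and competitors must output a decision in $\mathcal X$. The distribution is unrestricted, and correct parametric knowledge of $P_0$ can still help. Finding the best constant in (7) and extending it to heavy tails remain open.

## Appendix A

This appendix proves Proposition 1 and Theorem 1.

**Notations and conventions.** Fix $P_0$ and write $\Delta=\Delta_{P_0}$. Unmarked suprema are over $x$, and diameters refer to $\delta$. Let $u_i(x)=f(x,w_i)-g(x)$. These functions are i.i.d. and centered, and $|u_i(x)-u_i(x')|\le\delta(x,x')$. Put
$$G_j=\frac1j\sum_{i\le j}u_i,\qquad b_j=\mathbb E\sup(G_j-\Delta)=\mathbb EV(\hat P_j)-V(P_0)\ge0 .$$
Then $H_n:=H_n(P_0)=b_M-b_n$.

For $j\le n$, the function $G_n$ is the average of the analogues of $G_j$ over all $j$-element subsamples. Jensen's inequality gives
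$$\mathbb E\sup(m+tG_n)\le\mathbb E\sup(m+tG_j) \tag{8}$$
for bounded $m$ and $t\ge0$. In particular, $0\le H_n\le b_M$.

A *weighted tree* is a finite rooted tree whose nodes are nonempty subsets of $\mathcal X$, with the following properties:

- The root is $\mathcal X$, and the children of each internal node partition it.
- Each internal node $U$ has a number $\beta_U>0$ and positive weights $q(U'\mid U)$ on its children that sum to one.
- Along every path from the root to a leaf, $\beta_U$ is nondecreasing and $\sum_U\beta_U\,\mathrm{diam}(U)\le1$, where the sum is over internal nodes.

Let $\ell(x)$ be the leaf containing $x$. Summing over the edges $U\to U'$ on the path to $\ell(x)$, define
$$c(x)=\sum_{U\to U'}\frac1{\beta_U}\log\frac1{q(U'\mid U)},\qquad \kappa(x)=\mathrm{diam}\,\ell(x)+\frac{c(x)}n .$$
Lemmas 1–4 hold for every weighted tree.

**Lemma 1 (Comparison).** *Let $a,\eta>0$. Let $X_1,\dots,X_M,Y_1,\dots,Y_M$ be independent, centered, bounded, continuous random functions on $\mathcal X$, each $a$-Lipschitz with respect to $\delta$. Suppose that $\mathrm{Cov}(X_i)\preceq e^{-2\eta}\,\mathrm{Cov}(Y_i)$ on every finite subset of $\mathcal X$. Then for every bounded $m$,*
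$$\mathbb E\sup\Big[m+\sum_iX_i\Big]\le\mathbb E\sup\Big[m+\sum_iY_i+2Ma\,\mathrm{diam}\,\ell(\cdot)+\frac a\eta\,c\Big].$$

*Proof.* **Step 1: a nested soft maximum.** Put $\theta_U=(\eta/a)\beta_U$. For a vector $z$ indexed by the leaves, define $\Phi_\ell(z)=z_\ell$ at each leaf and
$$\Phi_U(z)=\frac1{\theta_U}\log\sum_{U'}q(U'\mid U)\,e^{\theta_U\Phi_{U'}(z)}$$
at each internal node. Let $\Phi$ be the function at the root, and let $c_\ell$ be the value of $c$ on $\ell$. Induction on the tree gives
$$\max_\ell\Big[z_\ell-\frac a\eta c_\ell\Big]\le\Phi(z)\le\max_\ell z_\ell . \tag{9}$$

**Step 2: its Hessian.** The numbers
$$p_z(U'\mid U)=q(U'\mid U)\,e^{\theta_U(\Phi_{U'}(z)-\Phi_U(z))}$$
are transition probabilities. Their products along paths define a distribution $p_z$ on the leaves. By induction, the derivative of $\Phi_U$ in a direction $h$ is the conditional mean $\bar h_U$ of $h$ under $p_z$, given $U$. Differentiating again,
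$$h^\top\nabla^2\Phi(z)h=\sum_{U\text{ internal}}\theta_U\,p_z(U)\sum_{U'}p_z(U'\mid U)(\bar h_{U'}-\bar h_U)^2 .$$

Let
$$v_U(z)=\min_{t\in\mathbb R}\sum_{\ell\subseteq U}p_z(\ell)(h_\ell-t)^2,$$
which vanishes at leaves. By the law of total variance, the coefficient of $\theta_U$ above equals $v_U-\sum_{U'}v_{U'}$. Therefore
$$h^\top\nabla^2\Phi(z)h=\sum_{U\text{ internal}}\big(\theta_U-\theta_{\mathrm{parent}(U)}\big)\,v_U(z), \tag{10}$$
where the parent term is zero at the root. All coefficients in (10) are nonnegative.

**Step 3: stability.** Suppose that on the leaves below each node $U$, the values of $h$ lie in an interval of length $a\,\mathrm{diam}(U)$. Let $t\in[0,1]$.

Every $\Phi_U$ is monotone and commutes with adding a constant. So when $z$ is replaced by $z+th$, the increments of $\Phi_U$ and of its children lie in one interval of length $a\,\mathrm{diam}(U)$. Hence $\log p_z(U'\mid U)$ changes by at most $\eta\beta_U\,\mathrm{diam}(U)$. Summing along a path gives
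$$e^{-\eta}p_z\le p_{z+th}\le e^{\eta}p_z .$$
Each $v_U$ then changes by a factor in $[e^{-\eta},e^\eta]$, and so does (10). Taylor's formula yields
$$\frac{e^{-\eta}}2h^\top\nabla^2\Phi(z)h\ \le\ \Phi(z+h)-\Phi(z)-\nabla\Phi(z)^\top h\ \le\ \frac{e^{\eta}}2h^\top\nabla^2\Phi(z)h . \tag{11}$$

**Step 4: replacement.** Choose one point in each leaf, and regard $X_i$ and $Y_i$ as vectors by evaluating them there. They satisfy the hypothesis of Step 3. Since they are centered and $\nabla^2\Phi(z)\succeq0$, (11) gives, for every fixed $z$,
$$\begin{aligned}\mathbb E\Phi(z+X_i)&\le\Phi(z)+\tfrac12e^{\eta}\,\mathrm{tr}\big(\nabla^2\Phi(z)\,\mathrm{Cov}X_i\big)\\&\le\Phi(z)+\tfrac12e^{-\eta}\,\mathrm{tr}\big(\nabla^2\Phi(z)\,\mathrm{Cov}Y_i\big)\le\mathbb E\Phi(z+Y_i).\end{aligned}$$
Replacing one summand at a time, conditionally on the others, gives $\mathbb E\Phi(z+\sum X_i)\le\mathbb E\Phi(z+\sum Y_i)$.

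Now take
$$z_\ell=\sup_{x\in\ell}m(x)+Ma\,\mathrm{diam}(\ell)+\frac a\eta c_\ell .$$
Within a leaf, each of the two sums varies by at most $Ma\,\mathrm{diam}(\ell)$. By (9), $\Phi(z+\sum X_i)$ is at least the supremum on the left of the lemma, and $\Phi(z+\sum Y_i)$ is at most the supremum on the right. ∎

We apply Lemma 1 twice, both times with $a=4/(3M)$ and $\eta=0.02$. Then $e^{-2\eta}>0.96$. Since $n\le3M$, the added term is at most $200\kappa$.

**Lemma 2 (Halving the sample amplifies the noise).** *For every bounded $m$,*
$$\mathbb E\sup\big(m+\tfrac43G_n\big)\le\mathbb E\sup(m+G_M+200\kappa).$$

*Proof.* By (8), we may replace $G_n$ by $G_{2M}$. Take
$$X_i=\frac{2}{3M}(u_{2i-1}+u_{2i}),\qquad Y_i=\frac{u_i'}M,$$
where the $u_i'$ are independent copies of the $u_i$. Then $\mathrm{Cov}X_i=\frac89\mathrm{Cov}Y_i$, so Lemma 1 applies. ∎

**Lemma 3 (A policy sees only part of the noise).** *Let $\hat x$ be the output of any policy on $n$ i.i.d. draws from $Q=\hat P_M$. For every bounded measurable $m$,*
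$$\mathbb E\big[(m+G_M)(\hat x)\big]\le\mathbb E\sup(m+0.98\,G_M+200\kappa)+De^{-M/20}.$$

*Proof.* Let $i_1,i_2,\dots$ be independent uniform indices in $\{1,\dots,M\}$, and put $O_t=\{i_1,\dots,i_t\}$. The policy receives $w_{i_1},\dots,w_{i_n}$.

Condition on the indices, the observed contexts and the randomness of the policy. Then $\hat x$ is fixed, and $u_i(\hat x)$ has mean zero for $i\notin O_n$. So the left side is at most $\mathbb E\varphi(|O_n|)$, where
$$\varphi(j)=\mathbb E\sup\Big(m+\frac1M\sum_{i\le j}u_i\Big).$$
By Jensen's inequality, $\varphi$ is nondecreasing. Subtracting the centered variables $u_i(x_0)$ for a fixed $x_0$ shows that $\varphi(M)-\varphi(0)\le D$.

Let $n'$ be an independent Poisson variable with mean $5M/2$. The Poisson lower tail bound gives
$$\Pr(n'<n)\le\Pr(n'\le2M)\le e^{-M/20}.$$
Hence $\mathbb E\varphi(|O_n|)\le\mathbb E\varphi(|O_{n'}|)+De^{-M/20}$.

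The indicators $\zeta_i=\mathbf 1\{i\in O_{n'}\}$ are independent, with mean $1-e^{-5/2}<0.918$. Thus $\mathbb E\varphi(|O_{n'}|)=\mathbb E\sup(m+\sum X_i)$ with $X_i=\zeta_iu_i/M$. Apply Lemma 1 with $Y_i=0.98\,u_i'/M$. The ratio of the covariances is below $0.918/0.98^2<0.96$. ∎

**Lemma 4.** *Let $\Lambda=\sup(20000\,\kappa-\Delta)$, which is nonnegative. Both bounds of Proposition 1 hold with $\Lambda$ in place of $C\Gamma_n$. Moreover, for every policy $\pi$,*
$$H_n\le b_M\le50\,\mathrm{BayesRegret}_n(\pi,P_0)+\Lambda+50De^{-M/20}.$$

*Proof.* By definition, $200\kappa\le(\Delta+\Lambda)/100$.

**Upper bound.** Put
$$F=\sup\big(\tfrac43G_n-1.01\Delta\big)-\tfrac43\sup(G_n-\Delta).$$
For every $x$ we have $G_n(x)-\Delta(x)=\sup(G_n-\Delta)-\xi(x)$. Evaluating the first supremum in $F$ at $x$ gives $F\ge\frac{97}{300}\Delta(x)-\frac43\xi(x)$. Equivalently,
$$\Delta(x)\le\tfrac{300}{97}F+\tfrac{400}{97}\xi(x). \tag{12}$$
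Lemma 2 with $m=-1.01\Delta$ gives
$$\mathbb EF\le b_M+\frac\Lambda{100}-\frac43b_n\le H_n+\frac\Lambda{100}.$$
Taking expectations in (12) at $\hat x$ proves the first bound.

Changing one context adds to $G_n$ a function whose values lie in an interval of length $D/n$. It therefore changes $F$ by at most $4D/(3n)$. By McDiarmid's inequality, with probability at least $1-\tau$,
$$F\le\mathbb EF+\tfrac43D\sqrt{\log(1/\tau)/(2n)}.$$
Substituting in (12) proves the second bound.

**Lower bound.** For $Q=\hat P_M$ we have $g_Q=V(P_0)+G_M-\Delta$. Therefore
$$\mathrm{BayesRegret}_n(\pi,P_0)=b_M-\mathbb E\big[(G_M-\Delta)(\hat x)\big].$$
By Lemma 3 with $m=-\Delta$, the subtracted term is at most
$$\mathbb E\sup(0.98\,G_M-0.99\Delta)+\frac\Lambda{100}+De^{-M/20}.$$
Since $\Delta\ge0$, the first term here is at most $0.98\,b_M$. Rearranging proves the claim. ∎

**Lemma 5.** *For every $\varepsilon>0$ with $I(\varepsilon)<\infty$, some weighted tree has $\kappa\le4\varepsilon+6I(\varepsilon)^2/n$. Also, $D/n\le4\Gamma_n$.*

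*Proof.* Put $\varepsilon_j=2^{-j}D$ and $N_j=N(\varepsilon_j)$. Let $J\ge0$ be the least integer with $\varepsilon_J\le4\varepsilon$. If $J=0$, take the root to be a leaf.

Otherwise $\varepsilon_{J+1}>\varepsilon$, and $2\le N_j<\infty$ for $1\le j\le J$. Split each node at depth $j-1$ into at most $N_j$ sets of diameter at most $\varepsilon_j$, with uniform weights. Give that node the number
$$\beta_j=\frac1s\sqrt{\frac{\log N_j}{\varepsilon_{j-1}}},\qquad\text{where}\quad s=\sum_{j=1}^J\sqrt{\varepsilon_{j-1}\log N_j}.$$
These numbers increase with $j$, and $\sum_j\beta_j\varepsilon_{j-1}=1$, so this is a weighted tree. Its leaves have diameter at most $4\varepsilon$, and $c\le\sum_j\log N_j/\beta_j=s^2$. Since
$$\int_{\varepsilon_{j+1}}^{\varepsilon_j}\sqrt{\frac{\log N(t)}t}\,dt\ge(\sqrt2-1)\sqrt{\varepsilon_{j-1}\log N_j},$$
we have $s^2\le6I(\varepsilon)^2$.

For the last claim, either $\varepsilon\ge D/4$, or $I(\varepsilon)\ge\sqrt{\log2}\int_{D/4}^Dt^{-1/2}dt=\sqrt{D\log2}$. In both cases $\varepsilon+I(\varepsilon)^2/n\ge D/(4n)$. ∎

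By Lemma 5, the infimum of $\Lambda$ over weighted trees is at most $C\Gamma_n$, and $De^{-M/20}\le C\Gamma_n$. Lemma 4 then gives Proposition 1 and (5), which together give (6). Finally, $\mathrm{BayesRegret}_n(\pi,P_0)\le\sup_P\mathrm{Regret}_n(\pi,P)$, and taking the infimum over $\pi$ gives (7). ∎

## Appendix B.1

We prove Theorem 2 with a tree whose cost is small near $x^*$. Note that $\delta(x,x')\le2L\|x-x'\|$. Put
$$J=\lceil2\log_2n\rceil,\qquad r_l=2^{1-l},\qquad U_l=\{x\in\mathcal X:\|x-x^*\|\le r_l\}.$$
The root is $U_0=\mathcal X$, and $U_J$ is a leaf.

**The balls.** For $l<J$, give $U_l$ the number $\beta=1/(32JLr_l)$. Its children are $U_{l+1}$, with weight $1-n^{-2}$, and the shell $U_l\setminus U_{l+1}$, with weight $n^{-2}$. If the shell is empty, $U_{l+1}$ has weight one.

**The shells.** Subdivide each shell $J$ times, so that cells at depth $j$ within the shell have norm-diameter at most $2^{1-j}r_l$. By the volume bound, $9^d$ children per cell suffice. Use uniform weights and $\beta=(3/2)^j/(32Lr_l)$.

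The numbers $\beta$ are nondecreasing along paths. On any path, the balls contribute at most $1/8$ to $\sum\beta_U\mathrm{diam}(U)$, and the shell contributes at most $\sum_j(3/4)^j/8\le1/2$. So this is a weighted tree. Its leaves have $\delta$-diameter at most $8L/n^2$.

For $x$ in shell $l$,
$$c(x)\le\frac{256JL}{n^2}+64JLr_l\log n+96Lr_l\,d\log9 .$$
The three terms account for passing through the balls, entering the shell and descending within it. For $x\in U_J$, only the first term occurs. Since $r_l<2\|x-x^*\|$ in shell $l$,
$$\kappa(x)\le CL\Big(\|x-x^*\|\,\frac{d+\log^2n}n+\frac1{n^2}\Big).$$
Using $\Delta(x)\ge\lambda\|x-x^*\|^2$ and maximizing the resulting quadratic in $\|x-x^*\|$ gives
$$\Lambda\le C\,\frac{L^2(d+\log^2n)^2}{\lambda n^2}+\frac{CL}{n^2}.$$
Also $De^{-M/20}\le CL/n^2$. Lemma 4 completes the proof. ∎

## Appendix B.2

We prove Theorem 3. The construction follows the overfitting examples of Shalev-Shwartz et al. [2010] and Feldman [2016].

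By a volume argument, the unit ball contains $K=2^d$ points $e_1,\dots,e_K$ at pairwise distance at least $1/2$. Let $\phi_i(x)=(1/4-\|x-e_i\|)_+$. At most one $\phi_i$ is positive at any point. With $\Omega=\{0,1\}^K$, define
$$f_j(x,w)=\phi_j(x)+\sum_{i\ne j}\big(1-w(i)\big)\phi_i(x).$$
This function is 1-Lipschitz in $x$. The decision $e_j$ is optimal in every context, so $R_n^*(f_j)=0$.

Under $P_j$, let $w(j)=0$ and let the other coordinates be independent Bernoulli variables with mean $p=1-2^{-d/(2n)}$. Draw $j$ uniformly.

On the sampled contexts, $f_j(\cdot,w)=\sum_i(1-w(i))\phi_i$ whatever $j$ is. The evaluations therefore reveal nothing beyond the contexts. Given the contexts, $j$ is uniform on the coordinates that vanish throughout the sample. Their number is $1+Z$, where $Z\sim\mathrm{Bin}(K-1,K^{-1/2})$. Hence
$$\Pr\big(\phi_j(\hat x)>0\big)\le\mathbb E\frac1{1+Z}=\frac{1-(1-K^{-1/2})^K}{K^{1/2}}\le2^{-1/2}.$$

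When $\phi_j(\hat x)=0$, the regret is at least $p/4$. By concavity, $p\ge(1-2^{-1/2})\min\{1,d/n\}$. The regret averaged over $j$ is thus at least $\frac14(1-2^{-1/2})^2\min\{1,d/n\}$, which exceeds $\frac1{50}\min\{1,d/n\}$. ∎

## Appendix B.3

We prove Theorem 4. Fix $P_0$, keep the notation of Appendix A, and write $\sigma=\sigma_{P_0}$, $\hat\sigma=\sigma_{\hat P_n}$ and $r=\sqrt{2\rho}$. Use the tree whose root has $K$ singleton children, uniform weights and $\beta=1/2$. This is allowed because $D\le2$, and it gives $\kappa=2\log K/n$.

**Variance estimates.** Let $\bar h$ be the average of $M$ independent copies of a variable $h\in[0,1]$. From $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb Ee^{M(\bar h-2\mathbb Eh)}\le1,\qquad\mathbb Ee^{M(\mathbb Eh/2-\bar h)}\le1 .$$
If $K$ variables $Y_x$ each satisfy $\mathbb Ee^{MY_x}\le1$, then $\mathbb E\max_x(Y_x)_+\le\log(K+1)/M$.

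Apply the first bound to the variables $u_i(x)^2$. Apply the second to the variables $(u_{2i-1}(x)-u_{2i}(x))^2/2$, which have mean $\sigma(x)^2$ and average at most $(n/M)\hat\sigma(x)^2\le3\hat\sigma(x)^2$. We obtain $Z,Z'\ge0$, with means at most $C\log K/n$, such that on all of $\mathcal X$,
$$\sigma_{\hat P_M}\le2\sigma+\sqrt Z,\qquad\sigma\le\sqrt6\,\hat\sigma+\sqrt{Z'} . \tag{13}$$

**A consequence of adaptivity.** Let $\Psi=\mathbb E\max(G_M-100r\sigma)$. Run $\pi_m$ with $m=-g-98r\sigma$ on the distribution $Q=\hat P_M$. Definition 3 and (13) give
$$\mathbb E\big[(G_M-98r\sigma)(\hat x)\big]\ge\Psi-r\,\mathbb E\sqrt Z-\alpha .$$
By Lemma 3, the left side is at most $0.98\Psi+C\log K/n$. Since $r\sqrt Z\le\rho+Z/2$, this and (8) yield
$$\mathbb E\max(G_n-100r\sigma)\le\Psi\le C(\alpha+\rho+\log K/n). \tag{14}$$

**The robust objective.** Put $r'=\sqrt{2\rho'}=100\sqrt6\,r$. We use the bounds of Duchi and Namkoong [2019]:
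$$g_{mc}-r'\hat\sigma\le g_{\rho'}\le g_{mc}-r'\hat\sigma+2\rho' . \tag{15}$$
The left inequality is Cauchy–Schwarz. The right one is immediate when $\hat\sigma\le r'$, and otherwise follows by choosing the density $1-r'(f-g_{mc})/\hat\sigma$.

By (13) and (15),
$$g_{\rho'}-g\le G_n-100r\sigma+100r\sqrt{Z'}+2\rho' .$$
So (14) gives $\mathbb E\max(g_{\rho'}-g)\le\alpha'$, with $\alpha'=C(\alpha+\rho+\log K/n)$.

Finally, let $\hat x$ maximize $g_{\rho'}+m$, where $m$ is now arbitrary. For every $x$,
$$\mathbb E\big[(g+m)(\hat x)\big]\ge\mathbb E\big[g_{\rho'}(x)\big]+m(x)-\alpha'\ge g(x)+m(x)-r'\sigma(x)-\alpha' .$$
The last step uses (15) and $\mathbb E\hat\sigma(x)\le\sigma(x)$. This is $(\rho',\alpha')$-adaptivity. ∎
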